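# A short proof of the iteration bounds of a kernel-based interior-point method for $P_*(\kappa)$ linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang and Huang bounded the number of iterations of a primal-dual interior-point method (IPM) for $P_*(\kappa)$ linear complementarity problems (LCPs) whose kernel function has an exponential barrier term with parameter $q\ge1$. We give a short, self-contained proof of their theorem for the same algorithm and the same default step size, with a smaller constant. We assume a threshold $\tau\ge\frac12$ and a strictly feasible starting point with barrier value at most $\tau$. The proof does not use the theory of eligible kernel functions. One mean value inequality shows that each step stays in a region where the second derivative of the kernel is bounded, and two linear bounds on the first derivative control the barrier updates. For suitable $q$ and initial barrier parameter $1$, this gives the bounds $O((1+2\kappa)\sqrt n\log n\log\frac n\epsilon)$ for large-update and $O((1+2\kappa)\sqrt n\log\frac n\epsilon)$ for small-update methods.

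**Keywords:** interior-point method, $P_*(\kappa)$ LCP, kernel function, iteration bound, generalized smoothness.

## 1. Introduction

Given $M\in R^{n\times n}$ and $b\in R^n$, the LCP asks for vectors $x,s\in R^n$ with

$$s=Mx+b,\qquad xs=0,\qquad x\ge0,\ s\ge0. \tag{1}$$

Throughout, $M$ is a $P_*(\kappa)$ matrix for a given $\kappa\ge0$. This means that

$$u^TMu\ \ge\ -4\kappa\sum_{i:\,u_i(Mu)_i>0}u_i(Mu)_i\qquad\text{for all }u\in R^n. \tag{2}$$

IPMs for this class go back to Kojima et al. [2]. Peng et al. [3] improved the bounds for large-update methods by replacing the logarithmic barrier with self-regular barriers. Bai et al. [4] then introduced eligible kernel functions, together with a general scheme for analyzing them. Lesaja and Roos [5] and El Ghami and Steihaug [6] carried that scheme over to $P_*(\kappa)$ LCPs. Recently, Ma et al. [7] improved the dependence on $\kappa$ for a different method, which does not use these kernels.

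Li, Zhang and Huang [1] added a parameter $q\ge1$ to a kernel that was introduced in [8] and applied to LCPs by Cho [9]. Put

$$\gamma=\frac{q+2}{2(q+1)},\qquad L_1=\frac{n\theta+2\sqrt{2n\tau}+2\tau}{2(1-\theta)},\qquad L_2=\frac{(q+1)(\theta\sqrt n+\sqrt{2\tau})^2}{1-\theta}, \tag{3}$$

where $\theta\in(0,1)$ is the update parameter and $\tau$ is the threshold. Their main result [1, Theorem 4.14], derived for $\tau\ge2$, bounds the number of iterations by

$$112(1+2\kappa)(2q+1)\,L_j^{\gamma}\cdot\frac1\theta\log\frac n\epsilon,\qquad j=1,2. \tag{4}$$

The last factor is the number of barrier updates from the initial value $\mu^0=1$, with rounding ignored. We prove this result for $\tau\ge\frac12$, with $72(q+1)$ in place of $112(2q+1)$ and with the rounding made explicit. The unrounded form (4) follows for $\epsilon\le n/2$.

The proof in [1] follows the scheme of [4, 5, 9], which is the simplest earlier route known to us. Table 1 shows which parts of that scheme we remove.

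**Table 1.** Ingredients of the two proofs

| Task | In [1] | In this paper |
|---|---|---|
| Properties of the kernel $\psi$ | Four eligibility inequalities, two of them involving $\psi'''$; estimates for two inverse functions | Formulas for $\psi'$ and $\psi''$ |
| Growth after an update | An extremal inequality for eligible kernels, quoted from [4]; the inverse of $\psi$ | Integration of two linear bounds on $\psi'$ |
| Decrease in one step | A worst-case analysis of the smallest coordinate, a maximal step size, differentiation of an inverse function, and a comparison function (Lemmas 4.4–4.7, 4.9, 4.10) | One mean value inequality and Taylor's formula |

The main idea is to read the default step size as the usual "reciprocal of the curvature" step of gradient descent. It comes from the theory of generalized smoothness of Zhang et al. [10] and H. Li et al. [11], in which the Hessian is bounded by a function of the gradient. In particular, Lemma 4.2 below adapts the local descent argument of [11, Proposition 3.2 and Lemma 3.3].

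We also keep several standard ingredients. These are the estimate of the search direction [2, 9], the use of exponential convexity and of a power of the barrier to count steps [3], and the inequalities in Lemma 3.1(i) [4]. The first estimate in the proof of Lemma 4.1 is also known; we recall it from early work on kernel functions such as [12]. Everything that we use is proved below.

Section 2 describes the algorithm, and Section 3 collects the properties of the kernel. The iteration bound is proved in Section 4. Section 5 contains concluding remarks.

Products, quotients and square roots of vectors are taken componentwise. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector and $e$ for Euler's number. We put $\sigma=\sqrt{1+2\kappa}\ge1$, and note that $\frac12<\gamma\le\frac34$.

## 2. Preliminaries

Call $(x,s)$ *strictly feasible* if $s=Mx+b$, $x>0$ and $s>0$. The method follows the central path $xs=\mu\mathbf 1$ as $\mu\downarrow0$. For a strictly feasible pair and $\mu>0$, define

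$$v=\sqrt{\frac{xs}{\mu}},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad g=\nabla\Psi(v),\qquad G=\|g\|,$$

where $\psi$ is the kernel function (8) below. The search direction solves

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu vg. \tag{5}$$

The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy

$$d_x+d_s=-g,\qquad d_xd_s=\Delta x\Delta s/\mu. \tag{6}$$

A step of size $\alpha$ leads to $x_+=\frac xv(v+\alpha d_x)$ and $s_+=\frac sv(v+\alpha d_s)$. If both vectors are positive, the new pair is strictly feasible and

$$v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}. \tag{7}$$

**Lemma 2.1.** *System (5) has a unique solution, and $\|d_x\|^2+\|d_s\|^2\le\sigma^2G^2$.*

**Proof.** Consider any solution. By (6), $4d_{xi}d_{si}\le(d_{xi}+d_{si})^2=g_i^2$, so (2) with $u=\Delta x$ gives $d_x^Td_s\ge-\kappa G^2$. Hence

$$\|d_x\|^2+\|d_s\|^2=G^2-2d_x^Td_s\le\sigma^2G^2.$$

This argument applies to any vector $g$. Taking $g=0$ shows that the square system (5) is nonsingular. □

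The algorithm of [1] is shown in Fig. 1. There the start satisfies $x^0s^0=\mu^0\mathbf 1$, so that $\Psi(v^0)=0$. We only need $\Psi(v^0)\le\tau$.

```
Input: τ ≥ 1/2, ε > 0, 0 < θ < 1, q ≥ 1, and
       μ⁰ > 0 and a strictly feasible (x⁰, s⁰) with Ψ(v⁰) ≤ τ.
(x, s, μ) := (x⁰, s⁰, μ⁰)
while nμ ≥ ε do                          (outer iteration)
    μ := (1 − θ)μ
    while Ψ(v) > τ do                    (inner iteration)
        solve (5); let α be the default step size (11)
        (x, s) := (x + αΔx, s + αΔs)
```

**Fig. 1.** The algorithm

**Remark 2.2.** A *large-update* method has constant $\theta$ and $\tau=O(n)$. A *small-update* method has $\theta=\Theta(1/\sqrt n)$, bounded away from $1$, and $\tau=O(1)$.

## 3. The kernel function and its properties

The kernel function of [1] is

$$\psi(t)=\frac{t^2-1}{2}+\frac{(e-1)^{q+1}}{qe(e^t-1)^q}-\frac{e-1}{qe},\qquad t>0,\ q\ge1. \tag{8}$$

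Put $z=1/(e^t-1)$ and $m=(e-1)^{q+1}/e$, and note that $m\ge(e-1)^2/e>1$. Since $z'=-z(1+z)$, we have

$$\psi'(t)=t-B,\qquad \psi''(t)=1+B\big(q+(q+1)z\big),\qquad\text{where } B=mz^q(1+z). \tag{9}$$

As $t$ increases from $0$ to $\infty$, $z$ decreases from $\infty$ to $0$. Therefore $\psi''$ is decreasing, $\psi''>1$, and $\psi'(t)\to-\infty$ as $t\downarrow0$. Substituting $t=1$ gives $\psi(1)=\psi'(1)=0$. We write $h=\psi''(1)$.

**Lemma 3.1.** *For all $t,u>0$:*

(i) $(t-1)^2\le2\psi(t)\le\psi'(t)^2$;

(ii) $\psi'(t)\le t$ *and* $\psi'(t)\le h(t-1)$;

(iii) $\psi(\sqrt{tu})\le\frac12\big(\psi(t)+\psi(u)\big)$;

(iv) $\psi''(t)\le2(q+1)\big(1-\psi'(t)\big)^{2\gamma}$ *if $t\le1$. In particular, $h\le2(q+1)$.*

**Proof.** (i) Since $\psi''>1$, Taylor's formula at $1$ gives the left inequality. Taylor's formula at $t$ gives the right one:

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2 .$$

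(ii) The first bound holds because $B>0$. The second holds because the concave function $\psi'$ lies below its tangent at $1$.

(iii) We have $q+(q+1)z\ge1+z=1/(1-e^{-t})\ge1/t$. By (9), it follows that $t\psi''(t)+\psi'(t)\ge2t>0$. Hence $\xi\mapsto\psi(e^\xi)$ is convex, and (iii) is midpoint convexity.

(iv) Let $w=1-\psi'(t)$. For $t\le1$ we have $w\ge1$ and $z^{q+1}\le B\le w$. Since $2\gamma=1+\frac1{q+1}$, formula (9) gives

$$\psi''(t)\le1+qw+(q+1)w^{2\gamma}\le2(q+1)w^{2\gamma}.\qquad\square$$

Summing (i) over the coordinates of $v$, we obtain

$$\|v-\mathbf 1\|^2\le2\Psi(v)\le G^2. \tag{10}$$

## 4. Complexity analysis of the algorithm

We show that $\Psi^\gamma$ is at most $\min\{L_1,L_2\}^\gamma$ after each update of $\mu$, and that each inner iteration lowers it by at least a fixed amount.

### 4.1 Growth behavior

An update of $\mu$ multiplies $v$ by $\beta=1/\sqrt{1-\theta}>1$.

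**Lemma 4.1.** *If $\Psi(v)\le\tau$, then $\Psi(\beta v)\le\min\{L_1,L_2\}$.*

**Proof.** By (10), $R:=\|v-\mathbf 1\|\le\sqrt{2\tau}$. Integrate $\psi'(t)\le t$ over $[v_i,\beta v_i]$ and sum over $i$. This gives

$$\Psi(\beta v)\le\tau+\frac{\beta^2-1}{2}\|v\|^2\le\tau+\frac{\theta(\sqrt n+\sqrt{2\tau})^2}{2(1-\theta)}=\frac{n\theta+2\theta\sqrt{2n\tau}+2\tau}{2(1-\theta)}\le L_1 .$$

Now integrate $\psi'(t)\le h(t-1)$ instead. Since $\beta-1\le\beta\theta$, we have $\|\beta v-\mathbf 1\|\le\beta(R+\theta\sqrt n)$, and so

$$\Psi(\beta v)\le\tau+\frac h2\Big(\|\beta v-\mathbf 1\|^2-R^2\Big)\le\tau+\frac h2\Big(\beta^2(R+\theta\sqrt n)^2-R^2\Big).$$

The right-hand side increases with $R\ge0$. At $R=\sqrt{2\tau}$ it equals $(1-h)\tau+\frac h2\beta^2(\sqrt{2\tau}+\theta\sqrt n)^2$. This is at most $L_2$, because $1<h\le2(q+1)$. □

### 4.2 Decrease behavior and the step size

Suppose that $G>0$. The default step size of [1, Lemma 4.7] is

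$$\tilde\alpha=\frac1{\sigma^2\psi''(r)},\qquad\text{where } r\in(0,1)\text{ is the unique solution of }\ \psi'(r)=-G-\frac G\sigma . \tag{11}$$

In the notation of [1], $G=2\delta$ and $r=\rho((1+1/\sigma)\delta)$. The point of the next lemma is that the step never takes a coordinate below $r$.

**Lemma 4.2.** *If $0<\alpha\le\tilde\alpha$, then $(x_+,s_+)$ is strictly feasible and $\Psi(v_+)\le\Psi(v)-\frac14\alpha G^2$.*

**Proof.** Let $H=\psi''(r)$, so that $\psi''\le H$ on $[r,\infty)$. For every $i$ we have $\psi'(v_i)\ge-G>\psi'(r)$. Hence $v_i>r$, and the mean value theorem gives

$$\frac G\sigma\le\psi'(v_i)-\psi'(r)\le H(v_i-r).$$

Thus $v_i-r\ge\tilde\alpha\sigma G$. By Lemma 2.1, all entries of $d_x$ and $d_s$ have absolute value at most $\sigma G$. So $v$, $v+\alpha d_x$ and $v+\alpha d_s$ all lie in $[r,\infty)^n$, which proves strict feasibility.

We now use (7) and Lemma 3.1(iii), then Taylor's formula on $[r,\infty)^n$, and finally (6) and Lemma 2.1:

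$$\begin{aligned}
\Psi(v_+)&\le\tfrac12\big(\Psi(v+\alpha d_x)+\Psi(v+\alpha d_s)\big)\\
&\le\Psi(v)+\frac\alpha2\,g^T(d_x+d_s)+\frac{\alpha^2H}4\big(\|d_x\|^2+\|d_s\|^2\big)\\
&\le\Psi(v)-\frac\alpha2G^2+\frac{\alpha^2H\sigma^2}4G^2 .
\end{aligned}$$

Since $\alpha H\sigma^2\le1$, the lemma follows. □

### 4.3 Iteration complexity

**Theorem 4.3.** *Let $M$ be a $P_*(\kappa)$ matrix, and let $q\ge1$, $0<\theta<1$, $\tau\ge\frac12$ and $0<\epsilon\le n\mu^0$. Start the algorithm of Fig. 1 at a strictly feasible pair with $\Psi(v^0)\le\tau$. Then all iterates are strictly feasible, and the total number of inner iterations is at most*

$$72(1+2\kappa)(q+1)\,\min\{L_1,L_2\}^{\gamma}\left(\Big\lfloor\frac1\theta\log\frac{n\mu^0}\epsilon\Big\rfloor+1\right), \tag{12}$$

*with $\gamma,L_1,L_2$ as in (3). The final pair satisfies $x^Ts<(1+\sqrt{2\tau/n})^2\epsilon$.*

**Proof.** Strict feasibility follows from Lemma 4.2. Consider an inner iteration, and write $\Psi=\Psi(v)$ and $\Psi_+=\Psi(v_+)$. By (10), $G^2\ge2\Psi>2\tau\ge1$. Hence $1-\psi'(r)\le1+2G\le3G$, and Lemma 3.1(iv) gives

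$$\tilde\alpha\ \ge\ \hat\alpha:=\frac1{2\sigma^2(q+1)(3G)^{2\gamma}} . \tag{13}$$

By Lemma 4.2, $G^2\ge2\Psi$ and $18^\gamma\le18^{3/4}<9$, we get

$$\Psi-\Psi_+\ge\frac{\hat\alpha G^2}4=\frac{G^{2(1-\gamma)}}{8\sigma^2(q+1)9^\gamma}\ge\frac{\Psi^{1-\gamma}}{4\sigma^2(q+1)18^\gamma}\ge\frac{\Psi^{1-\gamma}}{36\sigma^2(q+1)} .$$

The function $t\mapsto t^\gamma$ is concave on $[0,\infty)$ and $\gamma>\frac12$, so

$$\Psi^\gamma-\Psi_+^\gamma\ge\gamma\Psi^{\gamma-1}(\Psi-\Psi_+)\ge\frac1{72\sigma^2(q+1)} .$$

Each outer iteration begins with $\Psi\le\tau$. By Lemma 4.1, its inner loop therefore begins with $\Psi\le\min\{L_1,L_2\}$. Since $\Psi\ge0$ throughout, that loop stops after at most $72\sigma^2(q+1)\min\{L_1,L_2\}^\gamma$ steps.

Outer iteration number $k+1$ is executed only if $\epsilon\le n\mu^0(1-\theta)^k\le n\mu^0e^{-k\theta}$. This forces $k\le\frac1\theta\log\frac{n\mu^0}\epsilon$, and (12) follows.

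At termination $n\mu<\epsilon$ and $\Psi\le\tau$. By (10), $x^Ts=\mu\|v\|^2<\frac\epsilon n(\sqrt n+\sqrt{2\tau})^2$. □

**Corollary 4.4.** *Suppose in addition that $\mu^0=1$ and $\epsilon\le n/2$. Then both bounds (4) hold. Large-update and small-update methods need at most*

$$O\Big(q(1+2\kappa)\,n^{\frac{q+2}{2(q+1)}}\log\frac n\epsilon\Big)\qquad\text{and}\qquad O\Big(q^{\frac{3q+4}{2(q+1)}}(1+2\kappa)\sqrt n\log\frac n\epsilon\Big)$$

*inner iterations, respectively. For $n\ge3$ and $q=\log n$, the first bound is $O((1+2\kappa)\sqrt n\log n\log\frac n\epsilon)$. For $q=1$, the second is $O((1+2\kappa)\sqrt n\log\frac n\epsilon)$.*

**Proof.** Let $\Lambda=\frac1\theta\log\frac n\epsilon$. Then $\Lambda>\frac12$, so $\lfloor\Lambda\rfloor+1\le2\Lambda$. Since $144(q+1)\le112(2q+1)$, (12) implies (4). For large-update methods $L_1=O(n)$, and for small-update methods $L_2=O(q)$. Finally, $n^\gamma=\sqrt n\,n^{1/(2q+2)}\le\sqrt{en}$ when $q=\log n$. □

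**Remark 4.5.** The condition $\epsilon\le n/2$ serves only to remove the rounding in (12), and some such condition is necessary. For $\epsilon=n$ and $x^0s^0=\mathbf 1$, expression (4) is zero. Yet the algorithm makes one update, after which $\Psi=n\psi(\beta)$, and this exceeds any fixed $\tau$ when $\theta$ is fixed and $n$ is large.

**Remark 4.6.** Theorem 4.3 holds for every step size rule that preserves strict feasibility and achieves $\Psi_+\le\Psi-\frac14\hat\alpha G^2$, since the proof uses nothing else about the step. By Lemma 4.2, this includes exact line search and the explicit step $\hat\alpha$ in (13), which does not require solving for $r$.

## 5. Concluding remarks

We have reproved the iteration bounds of [1] from the two formulas in (9), without the third derivative of the kernel and without the theory of eligible functions. The algorithm is unchanged, so we refer to [1] for numerical results.

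The proof of Lemma 4.2 uses only that $\psi''$ is positive and decreasing, that the point $r$ in (11) exists, and that $\psi$ is exponentially convex. Every eligible kernel has these properties, so the lemma can also replace the corresponding step size analysis in the general scheme of [4, 5]. Our argument does not remove the factor $\log n$ from the large-update bound, a question raised in [1].
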